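# Phase transitions in the estimation of ideal gas free energies from work measurements of finite resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number $M$ of work measurements, the Jarzynski estimator loses the free energy difference as the size $N$ of the system grows. We ask whether accurate measurements can take the place of numerous ones. The question is answered for the sudden compression of an ideal gas by a potential with $r$ steps of unknown, generic heights and positions, when each reading has a Gaussian error of size $\delta$. For fixed $M\ge 2r+2$ we find the exact order of $\delta$ above which the readings are indistinguishable from Gaussian work values. We also find the critical resolution for the free energy, which is $N^{-1/(2M-4)}$ for one step and $N^{1/2-r}$ for several. With coarser readings no estimator has a subextensive error. With finer readings an explicit estimator has an error of order at most $\sqrt N$, with a limiting probability that is positive and approaches one for large $M$. For a single step and fixed $\delta$, a sharp transition occurs in the limit $\log N/M\to$ constant. It is a random energy model transition in which system size and number of measurements exchange their roles, so that the critical size is exponential in $M$ instead of logarithmic.

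## I. Introduction

A thermodynamic description reflects the limitations of the observer as well as the size of the system. Gibbs singled out two of these limitations [1]. The observer lacks the "fineness of perception" needed to resolve single particles, and cannot repeat an experiment often enough to see improbable outcomes.

Suárez, Silbey and Oppenheim [2] gave a quantitative form to the second limitation by means of the Jarzynski equality [3]. The average in this equality is dominated by rare realizations, and sampling them takes a number of measurements that is exponential in the size of the system [4–6]. Palassini and Ritort [7] related the resulting bias to the random energy model (REM) [8]. Reference [2] extends this correspondence to two compression experiments, and interprets the REM transition as the boundary of macroscopic thermodynamics. Beyond a critical size $N_c\propto\log M$ the estimator is biased, and for very large systems it returns the average work.

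In this work we turn to the first limitation. *If the number of measurements is limited, how fine must the measurements be for the free energy to be determined anyway?* In the ideal gas experiment of [2] the work is an integer multiple of a single-particle energy. Even typical work values therefore carry microscopic information in their arithmetic, which an exponential average does not use. We determine when this information can be recovered by an observer who knows that the gas is ideal and the potential piecewise constant, but knows neither the heights nor the positions of the steps. Our negative results apply to every estimator, including those based on cumulants [9] or on a fitted tail [7].

Related problems have been studied in other fields. The search for an unknown unit in noisy data goes back to Broadbent and Kendall [10]. Gamarnik and Zadik showed that precision can replace sample size in integer regression with a known design matrix [11]. Dolgopyat and Fernando described the corrections to the Edgeworth expansion for variables with generic atoms in terms of random lattices [12]. The first step of our estimator is the orthogonal lattice method of Nguyen and Stern [13].

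The closest analysis known to us is that of Notarnicola and Wiese [14], for a hidden lattice observed modulo a large integer. In our notation, with $L=M-1$, they obtain heuristically the exponent $rL/(L-r)$ that appears below, and prove a sufficient condition with exponent $r(r+1)$. In the present real-valued setting we prove that the first of these exponents is sufficient and that no method can improve on it.

Section II defines the experiment, and Section III describes the estimator. Section IV states the transitions, which are discussed in Section V. The proofs are given in the appendices.

## II. Ideal gas compression with finite resolution

Energies are measured in units of $k_BT$. A box containing $N$ non-interacting particles is divided into $r+1$ regions, with positive volume fractions $p_0,\dots,p_r$. Starting from homogeneous equilibrium, one suddenly applies a potential whose values in these regions are
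$$0=\epsilon_0<\epsilon_1<\dots<\epsilon_r .$$
The experiment of [2] corresponds to $r=1$ and $p_1=1/2$. We write $p=(p_1,\dots,p_r)$ and $\epsilon=(\epsilon_1,\dots,\epsilon_r)$.

The experiment is performed $M=L+1$ times, independently. Let $n_m\in\mathbb Z^r$ be the populations of regions $1,\dots,r$ in run $m$. The work and the reading of the instrument are
$$W_m=n_m\cdot\epsilon,\qquad Y_m=W_m+\delta\,\xi_m,\qquad m=0,\dots,L,\tag{1}$$
where $\delta>0$ and the $\xi_m$ are independent standard normal variables. The work has mean $N\mu$ and variance $N\sigma^2$, and the free energy difference is $\Delta F=Nf$, with
$$\mu=\sum_j p_j\epsilon_j,\qquad \sigma^2=\sum_j p_j\epsilon_j^2-\mu^2,\qquad f=-\log\sum_{j=0}^r p_je^{-\epsilon_j}.\tag{2}$$
The Jarzynski estimator lies between the smallest and the largest work value. For fixed $M$ its value per particle therefore tends to $\mu>f$, however accurate the readings are.

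The observer knows $N$ and $\delta$. Ignorance of the potential is expressed by drawing $(p,\epsilon)$ once from a *prior*, by which we mean any probability density on the parameter set that does not depend on $N$. This is the sense in which the potential is generic. An estimator $\hat f$ is any function of the readings. In the negative results it may also depend on $r$ and on the prior.

Let $P_N$ be the law of $(Y_0,\dots,Y_L)$, averaged over the prior. Let $Q_N$ be the corresponding law in the *Gaussian model*, in which the readings, given $(p,\epsilon)$, are independent normal variables of mean $N\mu$ and variance $N\sigma^2$. We denote the total variation distance by $d$. The notation $a\ll b$ means $a/b\to0$, and $O_P(a)$ is a quantity whose ratio to $a$ is bounded in probability.

## III. Estimation of free energy differences from integer relations

Put $H=\sqrt N$ and $\eta=\delta/H$. Let $D$ be the $L\times r$ integer matrix with rows $n_m-n_0$. The differences $y_m=Y_m-Y_0$ form the vector
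$$y=D\epsilon+O_P(\delta),\tag{3}$$
in which both $D$ and $\epsilon$ are unknown. Sample variances and covariances of vectors in $\mathbb R^L$ are computed after adjoining a zeroth entry equal to zero.

The estimator has four steps. It requires neither the prior nor the value of $r$.

1. *Relations.* Let $R=\eta^{-1/L}$. Collect all $u\in\mathbb Z^L$ such that $|u|\le R$ and $|u\cdot y|\le R\delta$. Let $\Lambda$ be the lattice of integer vectors orthogonal to all of them, and take its rank as the value of $r$. If the rank is zero, return $\hat f=0$.

2. *Regions.* Among the families $b_0,\dots,b_r\in\Lambda$ that have rank $r$ and sum to zero, choose one that minimizes $\sum_k\operatorname{var}(b_k)$.

3. *Heights.* Fit $y\approx\sum_k e_kb_k$ by least squares, fixing the free additive constant by $\min_k e_k=0$. Keep two candidate lists of heights: $(e_k)$ and its reflection $(\max_j e_j-e_k)$.

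4. *Populations.* Choose the candidate list $(\hat e_k)$, and nonnegative integers $N_0,\dots,N_r$ with sum $N$, that minimize $|\sum_kN_k\hat e_k-Y_0|$. Return
$$\hat f=-\log\sum_k\frac{N_k}{N}\,e^{-\hat e_k}.\tag{4}$$

Equation (4) is again a Jarzynski estimator. Its sample consists of the $N$ reconstructed single-particle work values of one run.

Step 2 relies on the populations of different regions being negatively correlated. Let $\pi_M$ be the probability, averaged over the prior, that all off-diagonal sample covariances are negative for $M$ independent normal vectors in $\mathbb R^{r+1}$ with covariance matrix $(p_i\mathbf 1_{i=j}-p_ip_j)$. Define
$$q_M=\pi_M\prod_{j=M-r}^{M-1}\frac1{\zeta(j)},\tag{5}$$
where $\zeta$ is the Riemann zeta function. For $M\ge2r+2$ this number is positive, and it tends to one as $M\to\infty$ by the law of large numbers. For a single step, $q_M=1/\zeta(M-1)$, which is about $0.83$ for four measurements and $0.998$ for ten.

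## IV. Phase transitions in the estimation of free energy differences

### A. Emergence of the Gaussian work distribution

The first critical resolution is
$$\delta_1=N^{-a_1},\qquad a_1=\frac{r-1}{2}+\frac{r^2}{2(M-1-r)}.\tag{6}$$
Equivalently, the critical value of $\eta$ is $\eta_1=H^{-rL/(L-r)}$. This value can be anticipated by counting. There are about $H^{rL}$ plausible matrices $D$, and each accounts, through (3), for a fraction $\eta^{L-r}$ of the plausible vectors $y$.

**Theorem 1.** *Fix $r\ge1$, $M\ge2r+2$ and a prior. Let $N\to\infty$ with $\delta\ll\sqrt N$.*

*(a) If $\delta\gg\delta_1$, then $d(P_N,Q_N)\to0$.*

*(b) If $\delta\ll\delta_1$, then $d(P_N,Q_N)\to1$. Moreover, on an event whose probability tends to $q_M$, one of the two lists in step 3 equals $(\epsilon_0,\dots,\epsilon_r)$ up to ordering and an error $O_P(\eta)$.*

The proof is in Appendices B and C. For a single step, the Gaussian description takes over at a size of order $\delta^{-2(M-2)}$.

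### B. Free energy from a fixed number of measurements

When there are several steps, the heights and the mean work do not determine the populations. The possible values of $n_0\cdot\epsilon$ have a spacing of order $N^{1-r}$, and the fitted heights predict them with accuracy $N\eta$. This suggests a second scale,
$$\delta_2=N^{1/2-r},\tag{7}$$
which is much smaller than $\delta_1$ when $M\ge2r+2$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\delta_c=\delta_1$ if $r=1$, and $\delta_c=\delta_2$ if $r\ge2$.*

*(a) If $\delta\gg\delta_c$, then $\mathbb P(|\hat f-f|\le t_N)\to0$ for every sequence of estimators and every sequence $t_N\to0$.*

*(b) If $\delta\ll\delta_c$, then the estimator (4) satisfies $\hat f-f=O_P(N^{-1/2})$ on an event whose probability tends to $q_M$.*

For $r\ge2$ there are thus three phases.

| Resolution | Content of the readings as $N\to\infty$ |
|---|---|
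| $\delta_1\ll\delta\ll\sqrt N$ | That of $M$ Gaussian work values |
| $\delta_2\ll\delta\ll\delta_1$ | The heights up to reflection, but not the exact value of $f$ |
| $\delta\ll\delta_2$ | The heights, the populations and $f$ |

*Table I. Phases for fixed $M\ge2r+2$ and $r\ge2$. Recovery holds with limiting probability at least $q_M$.*

One may also ask only for a prescribed accuracy in $f$, using a number of measurements that is large but independent of $N$. For a single step the sample mean and variance suffice, because $\epsilon_1=\mu+\sigma^2/\mu$. For several steps there is again a sharp condition.

**Theorem 3.** *Fix $r\ge2$ and a prior, and let $\delta=N^{-a}$ with $a\ge0$.*

*(a) If $a\le(r-1)/2$, there is a $t>0$ such that $\limsup_N\mathbb P(|\hat f-f|\le t)\le1/2$ for every fixed $M$ and every sequence of estimators.*

*(b) If $a>(r-1)/2$, then for every $t>0$ there are a fixed $M$ and a sequence of estimators such that $\liminf_N\mathbb P(|\hat f-f|\le t)\ge1-t$.*

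Parts (a) of Theorems 2 and 3 are proved in Appendix B, and parts (b) in Appendix C.

### C. A single step at fixed resolution

Consider now $r=1$ and an instrument whose resolution does not improve with $N$. Modulo one, $Y_m/\epsilon$ has the wrapped normal density $\vartheta_s$, with $s=\delta/\epsilon$. This density and its relative entropy with respect to the uniform one are
$$\vartheta_s(x)=\sum_{j\in\mathbb Z}e^{-2\pi^2s^2j^2}e^{2\pi ijx},\qquad \kappa(s)=\int_0^1\vartheta_s\log\vartheta_s\,dx>0.\tag{8}$$

**Theorem 4.** *Let $r=1$, fix $\delta>0$, and let $M,N\to\infty$ with $\log N/M\to\gamma\in(0,\infty)$.*

*(a) If the prior is concentrated on $\{\gamma>2\kappa(\delta/\epsilon)\}$, then $d(P_N,Q_N)\to0$. Moreover, $\mathbb P(|\hat f-f|\le t_N)\to0$ for every sequence of estimators and every $t_N\ll M^{-1/2}$.*

*(b) There is an estimator such that $\hat f-f=O_P(N^{-1/2})$ at every fixed $(p,\epsilon)$ with $\gamma<2\kappa(\delta/\epsilon)$.*

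The proof is in Appendix D. The accuracy $M^{-1/2}$ in (a) is attained by the sample mean and variance. The attainable error in $\Delta F$ therefore jumps from at most order $\sqrt N$ to order $N/\sqrt{\log N}$ at
$$\log N_c\sim2M\,\kappa(\delta/\epsilon).\tag{9}$$
For $\delta/\epsilon=0.1$ one has $\kappa\approx0.88$. To leading order, the transition for a mole of gas is then at about 31 measurements.

The proof explains the form of (9). Relative to the Gaussian model, the likelihood of the data is an average, over trial values $z$ of $1/\epsilon$, of
$$\exp\sum_m\log\vartheta_s(zY_m).$$
To exponential accuracy there are $\sqrt N$ distinguishable trial values. The average thus has the structure of a Jarzynski estimator with $\sqrt N$ measurements on a system of $M$ particles. Equation (9) is the REM transition of that estimator.

## V. Discussion and conclusions

For the experiment considered here, either of Gibbs's two limitations can be relaxed to recover the free energy. Repetition gives access to rare work values, and extends the accessible size logarithmically [2]. Resolution gives access to the arithmetic of typical work values. For a single step it makes the critical size exponential in the number of measurements, for any fixed $\delta$. Conversely, Theorems 1(a) and 4(a) identify the regimes in which the data contain nothing beyond a Gaussian work distribution, whatever analysis is applied to them.

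The positive results use knowledge that the Jarzynski estimator does not need, namely that the gas is ideal and that the potential takes finitely many values. They also require the total work to be read on a molecular scale or finer, so for macroscopic samples they are statements of principle. We have not treated the critical windows, the range $M\le2r+1$ in Theorems 1 and 2, interacting particles or continuous potentials.

## Appendix A: Lattices and smoothed sums

Constants $c,C$ may change from line to line and do not depend on $N$. A sublattice of $\mathbb Z^n$ is *primitive* if it contains all the integer points of its linear span. We use the following standard facts [15] about a lattice $\Gamma$ of rank $n$ with successive minima $\lambda_1\le\dots\le\lambda_n$:

- $c\prod_i\lambda_i\le\det\Gamma\le\prod_i\lambda_i$.
- $\Gamma$ has at most $C\prod_i(1+x/\lambda_i)$ points of length at most $x$.
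- The dual lattice satisfies $\lambda_1(\Gamma^*)\lambda_n(\Gamma)\le C$.

By a theorem of Schmidt [16], for $1\le s<n$ the lattice $\mathbb Z^n$ has at most $CQ^n$ primitive sublattices $\Delta$ of rank $s$ and determinant at most $Q$. Summing over these sublattices dyadically gives
$$\sum_{\det\Delta\le Q}(\det\Delta)^{-k}\le CQ^{n-k},\qquad 0\le k<n.\tag{A1}$$

Let $\omega$ be a random vector with a bounded density, supported in a compact subset of $\mathbb R^n\setminus\{0\}$. For $T\ge1$ and $0<\tau\le1$, equip $\mathbb Z^n$ with the norm
$$\|q\|_\omega^2=T^2\left(|q^\perp|^2+\tau^2|q^\parallel|^2\right),$$
where the components are taken relative to $\omega$. Separating these components shows that
$$c\|q\|_\omega\le\min_{t\in\mathbb R}\left(|Tq+t\omega|+\tau|t|\right)\le C\|q\|_\omega.\tag{A2}$$

Following [17], let $\alpha_s$ be the largest reciprocal determinant, in this norm, of a sublattice of rank $s$. Put $\alpha=\max(1,\alpha_1,\dots,\alpha_n)$. The facts above imply that $\alpha_s\le C\lambda_1^{-s}$, and that for $x\ge1$ there are at most $C\alpha x^n$ points with $\|q\|_\omega\le x$.

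**Lemma 1.** *For $1\le s\le n$ and $x>0$, $\ \mathbb P(\alpha_s\ge x)\le Cx^{-n}(T^n\tau)^{-s}$.*

*Proof.* The case $s=n$ is immediate, since $\alpha_n=(T^n\tau)^{-1}$. For $s<n$ it suffices to consider primitive sublattices $\Delta$. If $\psi$ is the angle between $\omega$ and the span of $\Delta$, the determinant of $\Delta$ in the new norm is
$$T^s\det\Delta\,(\sin^2\psi+\tau^2\cos^2\psi)^{1/2}\ge T^s\det\Delta\,\max(\sin\psi,\tau).$$
Put $w=(xT^s)^{-1}$. For this determinant to be at most $1/x$ we need $\det\Delta\le w/\tau$ and $\sin\psi\le w/\det\Delta$. The second condition has probability at most $C(w/\det\Delta)^{n-s}$. By (A1), the sum of these probabilities is at most $Cw^n\tau^{-s}$. ∎

Let $\phi$ be a smooth, compactly supported probability density on $\mathbb R^n$, and let $\varphi_\tau$ be the centered normal density of variance $\tau^2$. Define
$$\rho(x,\omega)=T^{-n}\sum_{v\in\mathbb Z^n}\phi(v/T)\,\varphi_\tau(x-v\cdot\omega/T).\tag{A3}$$
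Let $\rho^\infty(\cdot,\omega)$ be the density of $u\cdot\omega$ when $u$ has density $\phi$.

**Lemma 2.** *One has $\sup_x\rho\le C\alpha$. If $\tau\to0$ and $T^n\tau\to\infty$, then $\sup_x|\rho-\rho^\infty|\to0$ in probability.*

*Proof.* Poisson summation gives
$$\rho(x,\omega)=\sum_{q\in\mathbb Z^n}\int\hat\phi(Tq+t\omega)\,e^{2\pi itx-2\pi^2\tau^2t^2}\,dt.$$
The term $q=0$ is bounded, and tends uniformly to $\rho^\infty$ as $\tau\to0$. By (A2) and the rapid decay of $\hat\phi$, any other term has modulus at most
$$C(1+\|q\|_\omega)^{-n-2}\int(1+|Tq+t\omega|)^{-2}\,dt\le C(1+\|q\|_\omega)^{-n-2}.$$
These terms sum to at most $C\alpha/(1+\lambda_1)$. If $T^n\tau\to\infty$, Lemma 1 shows that $\alpha\to1$ and $\lambda_1=1/\alpha_1\to\infty$ in probability. ∎

## Appendix B: Coarse resolution

Write $X\approx X'$ when the total variation distance between the laws of $X$ and $X'$ tends to zero. Translation is continuous in $L^1$. Hence, if $(U,V)$ has a joint density and $h_N(V)\to0$ in probability, then $(U+h_N(V),V)\approx(U,V)$. We call this operation a *shift* of $U$.

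Given $(p,\epsilon)$, let $g_0,\dots,g_L\in\mathbb R^r$ be independent centered normal vectors with covariance $\operatorname{diag}(p)-pp^{\mathsf T}$. Let $G$ be the matrix with rows $G_m=g_m-g_0$. The triple $(p,G,\epsilon)$ has a density.

By the local limit theorem for the multinomial law [18], we may replace $n_m$ by $\lfloor Np+Hg_m\rfloor$ at a cost $o(1)$ in total variation. Shifting $p$ by $-g_0/H$, and then each $G_m$ by $-(Np-\lfloor Np\rfloor)/H$, gives
$$(n_0,D,\epsilon)\approx(\lfloor Np\rfloor,\lfloor HG\rfloor,\epsilon).\tag{B1}$$
We describe the readings by $X_0=Y_0/N$ and $X_m=y_m/H$ for $1\le m\le L$, and write $[u]_T=\lfloor Tu\rfloor/T$. Under $Q_N$, the vector $X$ has the law of $(\mu,G\epsilon)$.

**Lemma 3.** *If $N^{-r}\ll\eta\ll1$, then $X\approx X'$, where*
$$X_0'=\mu+\eta\xi_0/H,\qquad X_m'=[G_m]_H\cdot\epsilon+\eta(\xi_m-\xi_0).\tag{B2}$$

*Proof.* By (B1), the statement holds with $[p]_N\cdot\epsilon$ in place of $\mu$. Choose $\tau$ with $N^{-r}\ll\tau\ll\eta$, and let $\chi$ be a further independent standard normal variable. Shift $\epsilon_1$ by $\tau\chi/[p_1]_N$. This adds $\tau\chi$ to the zeroth coordinate. It adds $O_P(\tau)$ to the other coordinates, which can be undone by shifting $\xi_1,\dots,\xi_L$, since $\tau\ll\eta$. It remains to show that
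$$([p]_N\cdot\epsilon+\tau\chi,\,G,\,\epsilon)\approx(p\cdot\epsilon,\,G,\,\epsilon).$$

Both laws depend linearly on the density of $(p,G,\epsilon)$, and the dependence is a contraction in total variation. By approximation in $L^1$, it therefore suffices to treat densities of the form
$$\phi_0(p)\,\phi_1(G_1)\cdots\phi_L(G_L)\,h(\epsilon),\tag{B3}$$
whose factors are smooth and compactly supported, with $h=0$ near the origin.

The mass function of $[p]_N$ then differs from $N^{-r}\phi_0(v/N)$ by $o(1)$ in $\ell^1$. Up to this error, the conditional density of $[p]_N\cdot\epsilon+\tau\chi$ is (A3) with $n=r$, $T=N$ and $\omega=\epsilon$. Lemma 2 and Scheffé's lemma complete the proof. ∎

**Proof of Theorem 1(a).** Since $L>2r$ and $\eta\gg\eta_1$, we have $H^{2r}\eta\to\infty$, so Lemma 3 applies. It suffices to prove that (B2) without the terms in $\xi_0$ converges in total variation to $(p\cdot\epsilon,G\epsilon)$, because those terms are then a shift. As before, we may assume the product form (B3).

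*Truncation.* Let $\rho_m$ be the function (A3) for $\phi_m$, with $n=r$, $T=H$, $\tau=\eta$ and $\omega=\epsilon$. The hypothesis $\eta\gg\eta_1$ allows us to choose $\ell$ such that
$$\eta^{1/L}\ll\ell\ll(H^r\eta)^{1/r}.\tag{B4}$$
Let $\mathcal G$ be the set of $\epsilon$ for which $\|q\|_\epsilon\ge\ell$ for all nonzero $q\in\mathbb Z^r$. By Lemma 1, its complement has probability at most $C\ell^r/(H^r\eta)\to0$. Up to $o(1)$ in $L^1$, the density under study is thus
$$\Phi_N(x)=\int_{\mathcal G}h(\epsilon)\,\rho_0^\infty(x_0,\epsilon)\prod_{m=1}^L\rho_m(x_m,\epsilon)\,d\epsilon.$$
As a measure, $\Phi_N$ converges weakly to the law of $(p\cdot\epsilon,G\epsilon)$, which has a bounded density $\Phi$. We shall prove that $\|\Phi_N\|_2\to\|\Phi\|_2$. This gives convergence in $L^2$, and then in $L^1$ by Scheffé's lemma.

*Second moment.* Let $\epsilon'$ be an independent copy of $\epsilon$, and put $\omega=(\epsilon,-\epsilon')$. Then
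$$\|\Phi_N\|_2^2=\mathbb E\Big[\mathbf 1_{\mathcal G\times\mathcal G}\,A_0\prod_{m=1}^LA_m\Big],\qquad A_m=\int\rho_m(x,\epsilon)\rho_m(x,\epsilon')\,dx.\tag{B5}$$
The factor $A_0$ is defined in the same way from $\rho_0^\infty$. It is bounded and independent of $N$.

For $m\ge1$, $A_m$ is the value at $x=0$ of (A3) for $\phi_m\otimes\phi_m$, with $n=2r$, $T=H$ and $\tau=\sqrt2\eta$. By Lemma 2, the integrand of (B5) converges in probability to the corresponding integrand for $\|\Phi\|_2^2$, and is at most $C\alpha^L\mathbf 1_{\mathcal G\times\mathcal G}$. Only uniform integrability remains to be shown.

*Uniform integrability.* By (A2),
$$\|(q,q')\|_\omega\ge c\max(\|q\|_\epsilon,\|q'\|_{\epsilon'}).$$
On $\mathcal G\times\mathcal G$, the lattice of rank $2r$ therefore has $\lambda_1\ge c\ell$, and hence $\alpha_s\le C\ell^{-s}$. Integrate the bound of Lemma 1 up to this cutoff. Since $L>2r$, we obtain for $1\le s\le2r$
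$$\mathbb E\big[\alpha_s^L;\ \alpha_s>1,\ \mathcal G\times\mathcal G\big]\le C\,\frac{1+\ell^{-s(L-2r)}}{(H^{2r}\eta)^s}\le C(H^{2r}\eta)^{-s}+C(\eta\,\ell^{-L})^s.$$
The last inequality uses $\ell^{2r}\le H^{2r}\eta^2$. Both terms tend to zero, the second by (B4). The integrand of (B5) is thus bounded by a constant plus a variable whose mean tends to zero. ∎

**Proof of Theorems 2(a) and 3(a).** Suppose that, for every prior, $X\approx X''$, where $X''$ is a function of a fixed random vector $Z$ and of independent noise. Suppose also that $(Z,f)$ has a joint density. Then
$$\Psi(t)=\mathbb E\sup_x\mathbb P(|f-x|\le t\mid Z)\to0\quad\text{as }t\to0.$$
Let $f_t=t\lfloor f/t\rfloor$. Conditioning the prior on a value of $f_t$ produces another prior, so $(X,f_t)\approx(X'',f_t)$. Replacing $f$ by $f_t$ and back shows that every sequence of estimators satisfies
$$\limsup_N\mathbb P(|\hat f-f|\le t)\le\Psi(3t).\tag{B6}$$
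It remains to exhibit $Z$ in three cases.

(i) Let $r=1$ and $\delta\gg\delta_1$. By Theorem 1(a) we can take $Z=(\mu,G\epsilon)$. The map $(p,\epsilon)\mapsto(\mu,1-e^{-f})$ has Jacobian $p[(1+\epsilon)e^{-\epsilon}-1]\ne0$, and $G\epsilon$ has a conditional density. Hence $(Z,f)$ has a density.

(ii) Let $r\ge2$ and $\delta\gg\delta_2$, that is, $\eta\gg N^{-r}$. By Lemma 3 we can take $Z=(\mu,G,\epsilon)$. Given $\epsilon$, the quantities $\mu$ and $1-e^{-f}$ are linear forms in $p$. They are linearly independent because $(1-e^{-x})/x$ is strictly decreasing. Hence $(Z,f)$ has a density.

(iii) Let $r\ge2$ and $a\le(r-1)/2$. Readings can be discarded, so we may assume $M\ge2r+2$. Then $\delta\gg\delta_1$, and Theorem 1(a) allows $Z=(\mu,\sigma^2)$. With this choice $\Psi$ does not depend on $M$. To obtain a density, we check that the map
$$(p,\epsilon)\mapsto\sum_jp_j\,(\epsilon_j,\ \epsilon_j^2,\ 1-e^{-\epsilon_j})$$
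has rank three everywhere. Otherwise a nontrivial combination of $x$, $x^2$ and $1-e^{-x}$ would have a zero at $0$ and double zeros at $\epsilon_1$ and $\epsilon_2$. By Rolle's theorem such a combination has at most three zeros, counted with multiplicity. ∎

## Appendix C: Fine resolution

Throughout this appendix $\eta\ll\eta_1$, which is equivalent to $R\gg H^{r/(L-r)}$. Choose $R'$ with
$$H^{r/(L-r)}\ll R'\ll R.$$
By approximation in total variation, we may assume that the prior is bounded and has compact support in the parameter set. The local limit theorem then shows that each value of $D$ has probability at most $CH^{-rL}$. Also, $D/H$ converges in law to $G$, which has rank $r$ almost surely. "With high probability" means with probability tending to one.

We need two counting bounds. The first is
$$\mathbb P\big(\exists\,v\in\mathbb Z^r:\ 0<|v|\le B,\ |v\cdot\epsilon|\le w\big)\le CwB^{r-1}.\tag{C1}$$
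For $r\ge2$ it follows by summing $Cw/|v|$ over $v$. For $r=1$ the event implies $\epsilon_1\le w$.

For the second, fix $K$ and $s\in\{r,r+1\}$, and note that $s<L$. Consider the event that the columns of $D$ have length at most $KH$ and lie in a primitive lattice $\Delta\subset\mathbb Z^L$ of rank $s$, with $\lambda_s(\Delta)\le KH$ and $\det\Delta\le Q$. Each such lattice has at most $C_KH^s/\det\Delta$ points of length at most $KH$. By (A1), the event has probability at most
$$C_KH^{-rL}\sum_{\det\Delta\le Q}\Big(\frac{H^s}{\det\Delta}\Big)^r\le C_KH^{-r(L-s)}Q^{L-r}.\tag{C2}$$

**Proof of Theorem 1(b).** Let $V$ be the column space of $D$.

*There are enough short relations.* We claim that, with high probability, $V^\perp$ is spanned by integer vectors of length at most $R'$. Suppose that this fails, that $D$ has rank $r$, and that its columns have length at most $KH$.

The dual of $\mathbb Z^L\cap V^\perp$ is the orthogonal projection of $\mathbb Z^L$ onto $V^\perp$. Hence some $z\in\mathbb Z^L\setminus V$ lies within $C/R'$ of $V$. After subtracting an integer combination of the columns, we have $|z|\le C_KH$. The lattice $\mathbb Z^L\cap(V+\mathbb Rz)$ then has rank $r+1$, last minimum at most $C_KH$, and determinant at most $C_KH^r/R'$. By (C2), the probability of this situation is at most $C_KH^r(R')^{r-L}\to0$. Letting $K\to\infty$ proves the claim.

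These short relations satisfy $|u\cdot y|=O_P(R'\delta)$ uniformly. With high probability, all of them are collected in step 1.

*There are no false relations.* If $u$ is collected, then $v=D^{\mathsf T}u$ satisfies $|v|=O_P(RH)$ and $|v\cdot\epsilon|=O_P(R\delta)$, uniformly in $u$. Since
$$R\delta\,(RH)^{r-1}=H^rR^{r-L}\to0,$$
(C1) shows that all these $v$ vanish with high probability. Therefore $\Lambda=\mathbb Z^L\cap V$ with high probability.

*The laws separate.* We have seen that, under $P_N$, there is with high probability a nonzero integer vector $u$ with $|u|\le R'$ and $|u\cdot y|\le R\delta$. Under $Q_N$, the variable $u\cdot y$ is conditionally normal with standard deviation at least $cH|u|$. The same event then has probability at most
$$CR\eta\sum_{0<|u|\le R'}|u|^{-1}\le C(R'/R)^{L-1}\to0.$$
Thus $d(P_N,Q_N)\to1$.

*The event of success.* Let $c_1,\dots,c_r$ be the columns of $D$, and put $c_0=-\sum_{j\ge1}c_j$. Let $\mathcal E$ be the event that $c_1,\dots,c_r$ form a basis of $\Lambda$ and that $S_{ij}=-\operatorname{cov}(c_i,c_j)>0$ for all $i\ne j$.

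The columns form a basis of $\mathbb Z^L\cap V$ exactly when $D$ has rank $r$ modulo every prime. By (B1), the residue of $D$ modulo a fixed integer is asymptotically uniform and independent of $D/H$. A uniform matrix modulo a prime $k$ has rank $r$ with probability $\prod_{j=L-r+1}^L(1-k^{-j})$.

Large primes can be neglected. Indeed, if the columns have length at most $KH$ and generate a sublattice of index at least $i$, then $\det(\mathbb Z^L\cap V)\le(KH)^r/i$. By (C2) with $s=r$, this has probability at most $C_Ki^{r-L}$. The Euler product now gives $\mathbb P(\mathcal E)\to q_M$.

*Step 2 finds the regions.* On $\mathcal E$, the $c_j$ form a strictly obtuse superbase in the sense of Conway and Sloane [19]. We recall the classical argument for its uniqueness. Write an admissible family as $b_k=\sum_{j=1}^rx_{jk}c_j$. The vectors $x_j=(x_{jk})_k\in\mathbb Z^{r+1}$ are linearly independent and have coordinate sum zero. Put $x_0=0$. The covariance matrix of the $c_j$ has zero row sums, so
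$$\sum_k\operatorname{var}(b_k)=\sum_{i<j}S_{ij}|x_i-x_j|^2\ge2\sum_{i<j}S_{ij}.$$
The family $b_k=c_k$ attains this bound.

In any family that attains it, each of $x_1,\dots,x_r$ has one entry $+1$, one entry $-1$ and no other nonzero entry. Any two of them share the position of exactly one of these signs. If two share the position of $+1$, their positions of $-1$ differ, so every other vector must share that position of $+1$ too. The same holds with the signs exchanged. Up to ordering, the minimizers are therefore $(c_k)$ and $(-c_k)$.

*Step 3 finds the heights.* The smallest singular value of $D/H$ is bounded away from zero in probability. By (3), the two candidate lists are thus $\epsilon_k+O_P(\eta)$ and $\epsilon_r-\epsilon_k+O_P(\eta)$. ∎

**Proof of Theorem 2(b).** We work on $\mathcal E$, and note that $\eta\ll N^{-1/2}$.

For $r=1$, both lists consist of $0$ and $\hat\epsilon=\epsilon+O_P(\eta)$. Step 4 assigns to the upper level the fraction $Y_0/(N\hat\epsilon)+O_P(1/N)=p+O_P(N^{-1/2})$, which proves the assertion.

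For $r\ge2$, the correct list with the true populations of run $0$ has residual $O_P(N\eta)$. Any other choice has residual $|v\cdot\epsilon|+O_P(N\eta)$, uniformly, for some $v\in\mathbb Z^r$ with $|v|\le CN$. With the correct list and wrong populations, $v\ne0$. With the reflected list, the coefficient of $\epsilon_1$ is $v_1=-N_1-n_{0,1}$, which is negative with high probability.

The hypothesis $\delta\ll\delta_2$ means that $(N\eta)N^{r-1}\to0$. By (C1), step 4 therefore selects the true populations with high probability. The assertion follows from $n_0/N=p+O_P(N^{-1/2})$. ∎

**Proof of Theorem 3(b).** For all sufficiently large fixed $M$ we have $a>a_1$, so Theorem 1(b) applies. Replace step 4 by
$$\hat p_i=\Big(\frac{S_{ij}S_{ik}}{N\,S_{jk}}\Big)^{1/2},$$
where $i,j,k$ are distinct and $S$ is computed from the $b$'s. Of the two lists of heights, choose the one whose mean under $\hat p$ is closer to $Y_0/N$. Insert these values in (2).

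Let $N\to\infty$ and then $M\to\infty$. In this iterated limit $\mathbb P(\mathcal E)\to1$ and, after relabeling, $S_{ij}/N\to p_ip_j$ in probability. Hence $\hat p_i\to p_i$. The two candidate means tend to $\mu$ and $\epsilon_r-\mu$, which differ almost surely. The correct list is therefore chosen with probability tending to one, and $\hat f\to f$ in probability. ∎

## Appendix D: The random energy model with exchanged roles

Here $r=1$. We use the parameters $\mu$ and $z=1/\epsilon$, and note that $H=e^{M(\gamma/2+o(1))}$. The function $\vartheta_s(x)$ is smooth and positive for $s>0$, so its logarithm is Lipschitz in $(s,x)$ for $s$ in a compact interval.

**Proof of Theorem 4(a).** By approximation, we may take the prior to be uniform on a compact rectangle in the $(\mu,z)$ plane, on which $\gamma/2>\kappa(\delta z)+2\nu$ for some $\nu>0$. Divide the range of $z$ into $M^2$ equal cells. Fix $\mu$ and a cell $J$, and evaluate $\sigma$, $s=\delta z$ and $\kappa=\kappa(s)$ at the midpoint of $J$. Let $g$ be the normal density of mean $N\mu$ and variance $N\sigma^2$. The estimates that follow are uniform in $\mu$ and $J$.

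*The likelihood.* For $z\in J$, a reading has density $\sum_k\mathbb P(n_0=k)\,\varphi_\delta(y-k\epsilon)$. The normal approximation of the binomial probabilities has $\ell^1$ error $O(N^{-1/2})$ [18]. Evaluating the normal density at $y$ instead of $k\epsilon$ costs a further $O(N^{-1/2})$ in $L^1$. Moreover,
$$\sum_{k\in\mathbb Z}\epsilon\,\varphi_\delta(y-k\epsilon)=\vartheta_{\delta z}(zy).$$
The density of a reading is thus within $O(N^{-1/2}+M^{-2})=o(1/M)$ of $g(y)\vartheta_s(zy)$ in $L^1$. Given $\mu$ and $J$, the joint density of the readings is consequently within $o(1)$ of $\mathcal Z\,g^{\otimes M}$, where
$$\mathcal Z=\frac1{|J|}\int_J\prod_m\vartheta_s(zY_m)\,dz.$$
Let $\mathbb E_g$ denote expectation under $g^{\otimes M}$. Then $\mathbb E_g\mathcal Z\to1$.

*Truncated second moment.* We use the standard truncation for the REM. Define $\mathcal Z'$ by discarding those $z$ for which the product exceeds $e^{M(\kappa+\nu)}$. When $z$ is the true parameter, the $zY_m$ are independent and have density $\vartheta_{\delta z}$ modulo one. By Chebyshev's inequality, this value of $z$ is retained with high probability. Hence $\mathbb E_g\mathcal Z'\to1$.

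For $z,z'\in J$, the Fourier series (8) gives
$$\big|\mathbb E_g\,\vartheta_s(zY)\vartheta_s(z'Y)-1\big|\le\sum_{(j,k)\ne(0,0)}e^{-2\pi^2[s^2(j^2+k^2)+N\sigma^2(jz-kz')^2]}.$$
Suppose that $|z-z'|\ge M/H$. The terms with $\max(|j|,|k|)>M$ sum to $O(e^{-cM^2})$. In the other terms, $|jz-kz'|$ is at least $M/H$ if $j=k$, and at least $z-O(1/M)$ if $j\ne k$. The whole sum is thus $O(e^{-cM^2})$, and such pairs contribute at most $1+o(1)$ to $\mathbb E_g\mathcal Z'^2$.

The remaining pairs form a fraction $O(M^3/H)$ of $J^2$. Because of the truncation, they contribute at most
$$CM^3H^{-1}e^{M(\kappa+\nu)}\to0.$$
Hence $\mathcal Z'\to1$ in $L^2$. Since $\mathcal Z\ge\mathcal Z'$ and $\mathbb E_g\mathcal Z\to1$, it follows that $\mathcal Z\to1$ in $L^1$.

Given $\mu$ and $J$, the law of the readings is therefore within $o(1)$ of $g^{\otimes M}$. The same is true in the Gaussian model, so $d(P_N,Q_N)\to0$.

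*Estimation.* On a cell, $f$ varies by $O(M^{-2})$. It thus suffices to bound the probability of success in the Gaussian model, with a tolerance $t'=t_N+O(M^{-2})\ll M^{-1/2}$.

By the Jacobian computed in Appendix B, $|\partial f/\partial z|\ge c$ at fixed $\mu$. Fix an integer $k$, and consider $k$ values of $z$ spaced by $3t'/c$. The events on which $\hat f$ succeeds for these values are disjoint. The corresponding Gaussian laws are within $O(kt'\sqrt M)=o(1)$ of one another in total variation. The $k$ probabilities of success therefore sum to at most $1+o(1)$. Averaging over the rectangle bounds the overall probability by $1/k+o(1)$, and $k$ is arbitrary. ∎

**Proof of Theorem 4(b).** Let $z$ be the true value, $s=\delta z$ and $\kappa=\kappa(s)$. The sample mean gives $\hat\mu=\mu+O_P(N^{-1/2})$. The sample variance and the identity $\epsilon=\mu+\sigma^2/\mu$ give a preliminary estimate $\tilde z=z+O_P(M^{-1/2})$. Define $\hat z$ by maximizing
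$$\mathcal L(z',\psi)=\frac1M\sum_m\log\vartheta_{\delta z'}(z'Y_m+\psi)$$
over $|z'-\tilde z|\le M^{-1/3}$ and all phases $\psi$.

With high probability this window contains $z$ and lies within $2M^{-1/3}$ of it. Replacing the index $\delta z'$ by $s$ then changes $\mathcal L$ uniformly by $o(1)$, and we make this replacement. By the law of large numbers, $\mathcal L(z,0)\to\kappa$ in probability.

Choose $\nu>0$ with $\gamma/2<\kappa-2\nu$, and consider the range $K/H\le|z'-z|\le2M^{-1/3}$. For $0<|j|\le M^{1/4}$ and large $M$, the distance from $jz'\epsilon$ to the integers is at least $\epsilon K/H$. Hence
$$\big|\mathbb E\,e^{2\pi ijz'Y}\big|\le\big|1-p+pe^{2\pi ijz'\epsilon}\big|^N\le e^{-cK^2}.$$
By (8), $\mathbb E\,\vartheta_s(z'Y+\psi)\le1+Ce^{-cK^2}+o(1)\le e^\nu$ when $K$ is a sufficiently large constant. Markov's inequality gives
$$\mathbb P\big(\mathcal L(z',\psi)\ge\kappa-\nu\big)\le e^{-M(\kappa-2\nu)}.\tag{D1}$$

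Write the argument of $\vartheta_s$ as $z'(Y_m-N\mu)+\psi'$, with $\psi'$ taken modulo one. Cover the range by a grid of mesh $1/(HM)$ in $z'$ and $1/M$ in $\psi'$. The grid has $O(HM^2)$ points, so by (D1) we have $\mathcal L<\kappa-\nu$ at all of them with high probability. Since $M^{-1}\sum_m|Y_m-N\mu|=O_P(H)$, moving to the nearest grid point changes $\mathcal L$ by $O_P(1/M)$, uniformly.

With high probability the maximum is therefore attained at $|\hat z-z|<K/H$. Because $f$ is a smooth function of $(\mu,z)$, the estimator $f(\hat\mu,\hat z)$ has error $O_P(N^{-1/2})$. ∎
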